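# Borrowing from a Dichotomized External Outcome: Efficiency Gain Guaranteed at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Summary.** Studies of the same association often record the outcome at different resolutions. We consider a heteroscedastic linear regression in which the target data contain a continuous outcome and the external data report only whether it exceeds a cutoff. Wang, Ma and Zhao (2025) gave estimators that are efficient under a correct working error distribution, together with an asymptotic guarantee of improvement over weighted least squares. We show that the guarantee can be made exact. Our estimator has mean squared error no larger than that of weighted least squares at every sample size and under every error distribution with finite variance. It also has the smallest asymptotic variance obtainable by augmenting that benchmark. With estimated weights, it attains the semiparametric efficiency bound without a working model or any smoothness of the error distribution. A lower bound shows that the asymptotic variance is optimal among estimators that share the mean of the benchmark and have an exact guarantee.

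**Key words:** Data fusion; Dichotomized outcome; Efficiency gain; Finite-sample risk; Inadmissibility.

## 1. Introduction

Combining data sources is attractive because a small, carefully measured study can often be paired with a larger and coarser one. One study may record body mass index, for example, while another records only overweight status. Semiparametric theory describes what such combinations can achieve in large samples. Early results on incomplete and auxiliary outcomes include Robins, Rotnitzky and Zhao (1994) and Chen and Breslow (2004). Li and Luedtke (2023) and Xu, Shojaie and Witten (2026) construct efficient estimators in general data fusion problems, under rate conditions on the nuisance estimators.

The work closest to ours is Wang, Ma and Zhao (2025), hereafter WMZ, who studied linear regression with a dichotomized external outcome. They showed that the external data alone do not identify the coefficients, and they derived the efficient score for the combined data. Their main result, Theorem 4, establishes asymptotic normality when this score is computed from a possibly incorrect error distribution. Efficiency requires that distribution to be correct or, as they remark, to be estimated at rate $o_p(n^{-1/4})$ in supremum norm. They also combine their estimator with weighted least squares (WLS), so that the asymptotic variance cannot exceed that of WLS.

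Similar asymptotic guarantees are common (Angelopoulos, Duchi and Zrnic, 2023; Chen, Yan and Zhang, 2026). They need not hold at a given sample size, because learning how to use auxiliary information has a cost that can exceed the benefit (Miratrix, Sekhon and Yu, 2013; Mani et al., 2025). Exact improvements on least squares are known from Stein-type arguments, with Gaussian errors and sufficiently many coefficients (Brown, 1990; Chen, Owen and Shi, 2015).

This leaves a natural question. Can dichotomized external data deliver their full asymptotic benefit and never do harm, whatever the sample size and the error distribution? We show that they can. A dichotomized outcome, unlike a general surrogate, restricts the outcome to a known half-line. This fixes the signs of certain covariances, however heavy the tails are. Section 2 describes the problem, and Section 3.1 records the sign relations. Section 3.2 gives a first estimator with an exact but small gain. Section 3.3 uses that gain to pay for the rare failures of an optimal augmentation, and Section 3.4 gives the lower bound. Proofs are in the supplementary materials.

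The paper makes three contributions. First, it replaces an asymptotic guarantee by an inequality that holds at every sample size, without a bound on any error moment. Second, it lowers the variance in Theorem 4 of WMZ and attains the efficiency bound with no rate condition on the error distribution. Finally, it identifies the best asymptotic variance compatible with an exact guarantee that adds no bias. We know of no earlier estimator for this model that has both an exact guarantee and a first-order gain.

## 2. Problem Set-up

### 2.1 The regression model and the two data sources

Let
$$Y=\beta^TX+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad v(x)=E(\epsilon^2\mid x)<\infty,$$
where $X\in\mathbb R^d$ has first element one. Let $Z=1(Y\le c)$ for a known cutoff $c$, and $F(x)=\mathrm{pr}(Z=1\mid x)$. Subtracting $c$ from $Y$ changes only the intercept, so we take $c=0$.

We use the pooled model of WMZ. Each of $N$ subjects has a source indicator $R$, independent of $Y$ given $X$. We observe $(X,Y)$ for a target subject ($R=1$) and $(X,Z)$ for an external subject ($R=0$).

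As in WMZ, $p(x)=\mathrm{pr}(R=1\mid x)$ equals $p(x,\alpha_0)$ for a given parametric family. We assume that $\alpha$ ranges over a compact convex set $\mathcal A\subset\mathbb R^k$ and that $0<p(x,\alpha)<1$. The gradient $\dot p(x,\alpha)$ in $\alpha$ is bounded by $L(x)$ and is Lipschitz in $\alpha$ with constant $L(x)$. A known $p$ corresponds to a singleton $\mathcal A$ and $L=0$. Write
$$q=1-p,\qquad \underline p(x)=\min_\alpha p(x,\alpha),\qquad \bar p(x)=\max_\alpha p(x,\alpha),\qquad \tau=\underline p(1-\bar p).$$
A subscript $i$ denotes evaluation at subject $i$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.2 The benchmark and the efficiency bound

For a weight function $w>0$, such as the reciprocal of a working variance, the WLS estimator is
$$\tilde\beta=G^-\sum_iR_iw_ix_iY_i,\qquad G=\sum_iR_iw_ix_ix_i^T.$$
Here $G^-=G^{-1}$ if $G$ is invertible, and $G^-=0$ otherwise. Define
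$$g_0(x,z)=E(\epsilon\mid x,z),\qquad \sigma^2(x)=v(x)-q(x)E(g_0^2\mid x).$$
The efficient score in Proposition 3 of WMZ is $X\{R\epsilon-(R-p)g_0\}/\sigma^2$. Replacing $1/\sigma^2$ by $w$ gives the asymptotic variance
$$V(w)=A^{-1}E(pw^2\sigma^2XX^T)A^{-1},\qquad A=E(pwXX^T).$$
The efficiency bound is $V_{\rm eff}=V(1/\sigma^2)$. All asymptotic variances refer to the scaling $N^{1/2}$.

### 2.3 Research goal

Our finite-sample statements concern the *conditional model*. In it, $x_1,\ldots,x_N$ are arbitrary fixed vectors with first element one, all $R_i$ and $\epsilon_i$ are independent, and $\mathrm{pr}(R_i=1)=p_i$. Each $\epsilon_i$ has its own arbitrary distribution with mean zero and finite variance. Risk inequalities in this model can be integrated over any covariate distribution.

Choose $\delta\in[0,1/d]$, and let $\mathcal Q$ be the set of symmetric matrices $Q\succeq\delta I$ with trace one. Put
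$$\langle a,b\rangle_Q=a^TQb,\qquad \|a\|_Q^2=a^TQa,\qquad \mathcal R_Q(T)=E\|T-\beta\|_Q^2.$$
We seek an estimator $T$ with asymptotic variance $V(w)$ such that $\mathcal R_Q(T)\le\mathcal R_Q(\tilde\beta)$ for all $Q\in\mathcal Q$, throughout the conditional model. The choice $\delta=1/d$ compares total mean squared errors. The choice $\delta=0$ compares entire mean squared error matrices, and so covers every linear contrast.

## 3. Proposed Estimators

### 3.1 Motivation: two consequences of dichotomization

Let $D(t,z)=-t\,1\{t(2z-1)>0\}$. This is the shortest move that takes a prediction $t$ into the closed half-line indicated by $z$. When $D(t,Z)\ne0$ we have $tY\le0$. Hence
$$D(t,Z)(Y-t)\ge D(t,Z)^2. \tag{1}$$

Next, for a function $g(x,z)$, put $\lambda(x)=g(x,0)-g(x,1)$. Let $\gamma(x)=-E(\epsilon Z\mid x)$, which is nonnegative because $Z$ is nonincreasing in $\epsilon$. Write $[y]_t$ for $y$ clipped to $[-t,t]$. For $\theta\in[0,1]$ we have $(Y-[Y]_t)(\theta-Z)\ge0$, so
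$$E(\epsilon g\mid x)=\lambda(x)\gamma(x),\qquad \gamma(x)=E\{\epsilon(\theta-Z)\mid x\}\ge E\{([Y]_t-\beta^Tx)(\theta-Z)\mid x\}. \tag{2}$$
Thus, when $\lambda\ge0$, clipped outcomes give a lower bound for the covariance that produces the gain. Extreme outcomes that the sample has missed cannot invalidate this bound.

We use these facts through leave-one-out calculations. A superscript $(i)$ means that a quantity is recomputed with $R_i$ set to zero, that is, with subject $i$ treated as external. If $G^{(i)}$ is invertible, put
$$h_i=(G^{(i)}+w_ix_ix_i^T)^{-1}w_ix_i,\qquad D_i=D(x_i^T\tilde\beta^{(i)},Z_i).$$
Otherwise put $h_i=0$ and $D_i=0$. Neither quantity involves $R_i$. When $G^{(i)}$ is invertible, the least squares updating formula gives
$$\tilde\beta=\tilde\beta^{(i)}+R_ih_i(Y_i-x_i^T\tilde\beta^{(i)}). \tag{3}$$
Leaving a subject out to keep an adjustment unbiased is an established device (Wu and Gagnon-Bartsch, 2018). Our risk calculation is in the spirit of the discrete Stein identities of Hudson (1978).

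### 3.2 Proposed estimator with an exact gain

Define
$$\nu=\min_{Q\in\mathcal Q,\,|b|=1}\sum_i(1-R_i)\tau_i\|h_i\|_Q^2D(b^Tx_i,Z_i)^2,\qquad \omega=\frac{\min(\nu,1)}{8N^2}.$$
The statistic $\nu$ measures how far the external labels are from being linearly separable. It involves no target outcome and vanishes when $G$ is singular. The first estimator is $\hat\beta_1=\tilde\beta-\Psi$, where
$$\Psi=\begin{cases}N^{-1}\sum_i(R_i-p_i)h_iD_i,&p\text{ known},\\[3pt] \sum_iR_i(1-\bar p_i)\omega^{(i)}h_iD_i+N\omega\tilde\beta,&p\text{ unknown}.\end{cases}$$
Let $\Delta=E(\omega\nu|\tilde\beta|^2)/2$.

**Proposition 1.** *In the conditional model, for every $N$ and $Q\in\mathcal Q$,*
$$\mathcal R_Q(\hat\beta_1)\le\mathcal R_Q(\tilde\beta)-\Delta.$$
*If $p$ is known, then also $E\hat\beta_1=E\tilde\beta$. Moreover, $\Delta>0$ if $N\ge d(d+2)$, any $d$ of the $x_i$ are linearly independent, and $0<\mathrm{pr}(Z_i=1)<1$ for all $i$.*

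Hence WLS is inadmissible, even when $d=1$. The proof for unknown $p$ uses only $\underline p_i\le p_i\le\bar p_i$, and not the parametric form.

### 3.3 Proposed estimator with an exact gain and optimal asymptotic variance

Let $K=\log N$, $M=\lceil N^{1/4}\rceil$ and $\bar Y=[Y]_{K^2}$. Let $\mathcal K$ be the set of $x$ at which $|x|$, $L(x)$, $w(x)$, $1/w(x)$ and $1/\tau(x)$ are all at most $K$. Put $\mathcal I_1=\{1,\ldots,M\}$ and $\mathcal I_2=\{M+1,\ldots,2M\}$. Let $\mathcal I_3$ be a simple random sample of $M$ of the other indices, and let $\mathcal I_4$ contain the rest.

*Step 1: learn the augmentation.* From the target subjects in $\mathcal I_1$, compute the ordinary least squares estimate $\beta^0$, taken as zero if undefined. On the same subjects, regress $|X|Y$ on $(X,Z)$ by a universally consistent nearest-neighbor rule (Stone, 1977). Divide the fit by $|x|$ and replace values of the wrong sign by zero. This gives an estimate $\hat m$ of $m(x,z)=E(Y\mid x,z)$ with $\hat m(x,1)\le0\le\hat m(x,0)$. Set
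$$g(x,z)=1(x\in\mathcal K)\,[\hat m(x,z)-x^T\beta^0]_K,$$
so that $0\le\lambda\le2K$.

*Step 2: form the correction.* Let $\hat\alpha\in\mathcal A$ be any estimator based on $(R_i,x_i)$, $i\in\mathcal I_4$. Put
$$U=\sum_{i\in\mathcal I_4}\{R_i-p(x_i,\hat\alpha)\}h_ig_i,\qquad s^4=N^2\sup_{\alpha\in\mathcal A}E_\alpha|\hat\alpha-\alpha|^4.$$
The expectation holds the covariates and $\mathcal I_4$ fixed, so $s$ is a statistic.

*Step 3: check the correction.* Define
$$A_N(\alpha)=N^{-1}\sum_ip(x_i,\alpha)w_ix_ix_i^T,\qquad u_i(\alpha)=A_N(\alpha)^{-1}w_ix_i,\qquad \theta_b(x)=1(x^Tb<x^T\beta^0),$$
$$\hat B(\alpha)=M^{-1}\sum_{i\in\mathcal I_3}u_i(\alpha)g_i\,\dot p(x_i,\alpha)^T,$$
$$\hat\Gamma(Q,\alpha,b)=M^{-1}\sum_{i\in\mathcal I_3}R_i\{1-p(x_i,\alpha)\}\|u_i(\alpha)\|_Q^2\Big[2\lambda_i(\bar Y_i-b^Tx_i)\{\theta_b(x_i)-Z_i\}-\tfrac32g_i^2\Big].$$
Set $\chi=1$ if all of the following hold, and $\chi=0$ otherwise.

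- **(T1)** $\sum_iw_i^2|x_i|^4\le KN$ and $\sum_i\underline p_iw_ix_ix_i^T\succeq(N/K)I$.
- **(T2)** $\sum_{i\in\mathcal I_1}R_iw_ix_ix_i^T\succeq I$, and for all unit vectors $a,b$,
$$\sum_{i\in\mathcal I_1,\ x_i\in\mathcal K}(1-R_i)\{\delta+(a^Tx_i)^2\}D(b^Tx_i,Z_i)^2\ge1.$$
- **(T3)** Some $j\in\mathcal I_2$ has $R_j=1$, $x_j\in\mathcal K$ and $|Y_j|\ge1/K$.
- **(T4)** $s\le K$ and $\sum_{i\notin\mathcal I_4}w_i|x_i|(|x_i|+R_i|Y_i|)\le KM$.
- **(T5)** $\hat\Gamma(Q,\alpha,b)\ge(1+|b|)/K+3s^2\|\hat B(\alpha)\|^2$ for all $Q\in\mathcal Q$, $\alpha\in\mathcal A$ and $b\in\mathbb R^d$.

The central check is (T5). By (2), at the true parameters it compares a lower estimate of the benefit of $U$ with its cost. We require it for every $b$, because a mean cannot be located with uniform confidence when moments are unrestricted (Bahadur and Savage, 1956). The choice of $\theta_b$ makes distant values of $b$ increase the statistic. Checks (T1)–(T3) ensure that the gain in Proposition 1 covers the occasions when (T5) misleads.

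The second estimator is
$$\hat\beta_2=(1-N^{-1})(\tilde\beta-\chi U)+N^{-1}\hat\beta_1 \tag{4}$$
for $N\ge N_0$, and $\hat\beta_2=\hat\beta_1$ for $N<N_0$. The following conditions are needed only for its limiting distribution.

- **(C1)** $E\{|X|^2(|X|^2+\epsilon^2)\}<\infty$, $E\{L(X)^2/p(X)\}<\infty$ and $s=O_p(1)$.
- **(C2)** $E[F(1-F)\{\delta+(a^TX)^2\}|b^TX|]>0$ for all unit vectors $a,b$.
- **(C3)** The weight $w$ is bounded by a constant. It may depend on $N$ and on independent data, and $w(X)\to w_0(X)>0$ in probability for a fixed function $w_0$.

**Theorem 2.** *There is a constant $N_0$, depending only on $d$ and $k$, for which the following hold.*

*(i) For every $N$, every distribution in the conditional model and every $Q\in\mathcal Q$,*
$$\mathcal R_Q(\hat\beta_2)\le\mathcal R_Q(\tilde\beta)-\frac{\Delta}{2N}.$$
*If $p$ is known, then also $E\hat\beta_2=E\tilde\beta$.*

*(ii) Suppose that the subjects are independent and identically distributed and that (C1)–(C3) hold. With $A=E(pw_0XX^T)$,*
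$$N^{1/2}(\hat\beta_2-\beta)=N^{-1/2}\sum_iA^{-1}w_{0i}X_i\{R_i\epsilon_i-(R_i-p_i)g_{0i}\}+o_p(1).$$
*The limit is normal with mean zero and variance $V(w_0)$. The asymptotic variance of $\tilde\beta$ exceeds $V(w_0)$ by a positive definite matrix.*

To compare with WMZ, let $g^*$ and $1/w^*$ be the versions of $g_0$ and $\sigma^2$ computed under their working error distribution.

**Corollary 3.** *Assume (C1) and (C2).*

*(i) For every working distribution, the estimator in Theorem 4 of WMZ has asymptotic variance at least $V(w^*)$. For known $p$, equality requires $g^*=g_0$ almost surely. Both of their estimators have asymptotic variance at least $V_{\rm eff}$.*

*(ii) Suppose that $0<F(X)<1$ and $\sigma^2(X)\ge\sigma_0^2$ almost surely, for a known $\sigma_0>0$. Weights can be learned from $\lceil N^{1/2}\rceil$ subjects so that $\hat\beta_2$, computed from the others, has asymptotic variance $V_{\rm eff}$. It satisfies Theorem 2(i) relative to WLS with the same weights and subjects.*

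**Remark 1 (Discussion on the conditions).** The requirement $s=O_p(1)$ is a uniform moment version of the root-$N$ assumption in WMZ. Section S.6 verifies it for constant and logistic $p$. Suppose that $0<F(X)<1$. For $\delta>0$, (C2) then says only that $E(XX^T)$ is invertible. For $\delta=0$, it says that $X$ is not supported on two hyperplanes through the origin. With a binary covariate, part (ii) of the theorem therefore needs $\delta>0$, although $\delta$ may be arbitrarily small.

**Remark 2 (Discussion on the scope).** The exact guarantee averages over the source indicators, as the pooled model does. It is not conditional on the realized target sample size. The constant $N_0$ from our proof is very large, and the margin $\Delta$ is small. The theorem shows that the two goals are compatible, but we make no claim of a useful gain at moderate $N$ and report no numerical study.

### 3.4 Optimality under an exact guarantee

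Corollary 3(ii) changes the weights of the benchmark. The next result shows that this cannot be avoided without adding bias.

**Theorem 4.** *Let $p$ be known, let $w$ be fixed and bounded, and fix $Q\in\mathcal Q$. Suppose that estimators $T_N$ satisfy $ET_N=E\tilde\beta$ and $\mathcal R_Q(T_N)\le\mathcal R_Q(\tilde\beta)$ throughout the conditional model. Consider independent and identically distributed subjects for which (C1) and (C2) hold and*
$$N\,E(G^-\mid X_1,\ldots,X_N)\to A^{-1}\quad\text{in probability}. \tag{5}$$
*Then the risk given the covariates satisfies $N\mathcal R_Q(T_N)\ge\mathrm{tr}\{QV(w)\}-o_p(1)$.*

Condition (5) prevents nearly singular designs from dominating the moments of WLS. Section S.6 gives examples.

## Supplementary Materials

### S.1 Proof of Proposition 1

If $\phi$ does not involve $R_i$, then
$$E(R_i\phi)=(p_i/q_i)E\{(1-R_i)\phi\}. \tag{S1}$$
For external subjects $\tilde\beta^{(i)}=\tilde\beta$, and $D$ is positively homogeneous in its first argument. Hence
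$$\sum_i(1-R_i)\tau_i\|h_i\|_Q^2D_i^2\ge\nu|\tilde\beta|^2. \tag{S2}$$
The change in risk is $E\|\Psi\|_Q^2-2E\langle\tilde\beta-\beta,\Psi\rangle_Q$.

*Known $p$.* Since $h_iD_i$ does not involve $R_i$, we have $E\Psi=0$. Put $J=\sum_ip_iq_iE(\|h_i\|_Q^2D_i^2)$. By (3) and (1),
$$E\langle\tilde\beta-\beta,\Psi\rangle_Q=N^{-1}\sum_ip_iq_iE\{\|h_i\|_Q^2D_i(Y_i-x_i^T\tilde\beta^{(i)})\}\ge J/N.$$
Cauchy–Schwarz gives $E\|\Psi\|_Q^2\le J/N$, so the risk falls by at least $J/N$. By (S2) and $p_i\ge\tau_i$, we have $J\ge E(\nu|\tilde\beta|^2)\ge N\Delta$.

*Unknown $p$.* Now put $J=\sum_i(1-\bar p_i)E(R_i\omega^{(i)}\|h_i\|_Q^2D_i^2)$. Note that
$$\tau_i\le(1-\bar p_i)p_i/q_i\le1.$$
Thus (S1) and (S2) give $J\ge E(\omega\nu|\tilde\beta|^2)=2\Delta$. When $R_i=1$ and $\omega^{(i)}>0$, (3) and (1) give
$$\langle\tilde\beta-\beta,h_iD_i\rangle_Q\ge\langle\tilde\beta^{(i)}-\beta,h_iD_i\rangle_Q+\|h_i\|_Q^2D_i^2\ge\tfrac12\|h_i\|_Q^2D_i^2-\tfrac12\|\tilde\beta^{(i)}-\beta\|_Q^2.$$
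By (S1), the first term of $\Psi$ therefore contributes at least
$$J/2-(N/2)E(\omega\|\tilde\beta-\beta\|_Q^2)$$
to $E\langle\tilde\beta-\beta,\Psi\rangle_Q$. Given all source indicators and the external labels, $\omega$ is fixed, and $\tilde\beta$ is unbiased if $\omega>0$. The second term thus contributes $NE(\omega\|\tilde\beta-\beta\|_Q^2)$. The total is at least $J/2$.

By Cauchy–Schwarz and the definition of $\omega$,
$$E\|\Psi\|_Q^2\le\frac{2N}{8N^2}J+2N^2E(\omega^2|\tilde\beta|^2)\le\frac J4+\frac14E(\omega\nu|\tilde\beta|^2)\le\frac J2.$$
The risk falls by at least $J/2\ge\Delta$.

*Strictness.* Consider the event that the first $d$ subjects are the only target subjects and have positive outcomes. On it, $G$ is invertible and $\tilde\beta\ne0$. Choose $d$ disjoint groups of $d+1$ external subjects. Each group satisfies a relation $\sum t_ix_i=0$ with all $t_i\ne0$. Require also that $Z_i=1(t_i>0)$ within each group. The resulting event has positive probability.

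For $b\ne0$, the numbers $t_ib^Tx_i$ in a group sum to zero and are not all zero. One of them is positive, and for that subject $D(b^Tx_i,Z_i)\ne0$. The $d$ subjects found in this way have linearly independent $h_i$, since each $h_i$ is a positive multiple of $G^{-1}x_i$. The sum defining $\nu$ is therefore positive for each $(Q,b)$, and $\nu>0$ by compactness. ∎

### S.2 Proof of Theorem 2(i)

For $N<N_0$, use Proposition 1. Otherwise, fix $Q$ and a distribution in the conditional model. In this section, $\lesssim$ and $O(\cdot)$ hide factors $CK^C$, where $C$ depends only on $(d,k)$. The symbol $\eta_N$ denotes sequences that depend only on $(d,k)$ and decrease faster than every power of $N$. We take $N_0$ large enough for all the steps below.

We need one elementary inequality. For a positive definite $H$, there is a unit vector $a$ such that
$$\|H^{-1}x\|_Q^2\ge\frac{\delta+(a^Tx)^2}{2d\|H\|^2}\qquad\text{whenever }|x|\ge1. \tag{S3}$$
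Indeed, $Q\succeq\delta I/2+ee^T/(2d)$ for a leading unit eigenvector $e$ of $Q$, and we may take $a=H^{-1}e/|H^{-1}e|$.

Let $W_1$ be the event that (T1) and (T2) hold, and let $W$ be the event that (T1)–(T3) hold.

**Step 1: the size of $\Delta$.** On $W_1$ we have $I\preceq G\preceq NK^{1/2}I$. For an external subject,
$$h_i=\frac{w_iG^{-1}x_i}{1+w_ix_i^TG^{-1}x_i},$$
and the denominator is at most $1+K^3$ if $x_i\in\mathcal K$. Hence (S3) and (T2) give $\nu\gtrsim N^{-2}$ and $\omega\nu\gtrsim N^{-6}$ on $W_1$.

The event $W_1$ involves only source indicators and external labels. Conditional Jensen's inequality therefore gives $E(1_{W_1}|\tilde\beta|^2)\ge|\beta|^2\mathrm{pr}(W_1)$.

Next, $\zeta=\sum_iR_iw_iY_i$ is the first element of $G\tilde\beta$, so $|\tilde\beta|\gtrsim|\zeta|/N$ on $W_1$. Condition on all $Y_i$, observed or not, and on $R_i$ for $i\in\mathcal I_1$. This fixes $W_1$. If some $j\in\mathcal I_2$ has $x_j\in\mathcal K$ and $|Y_j|\ge1/K$, the conditional variance of $\zeta$ is at least $p_jq_jw_j^2Y_j^2\ge K^{-5}$. Thus $E(1_{W_1}|\tilde\beta|^2)\gtrsim N^{-2}\mathrm{pr}(W)$. Together these bounds give
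$$\Delta\gtrsim N^{-8}(1+|\beta|^2)\,\mathrm{pr}(W). \tag{S4}$$

**Step 2: an expansion of $U$.** Let $\mathcal F_0$ be generated by $(R_i,Y_i)$ for $i\le2M$. Let $\mathcal F$ contain, in addition, $\mathcal I_3$ and its subjects' values of $(R_i,Y_i)$. Then $W\in\mathcal F_0$, and $\chi$ is $\mathcal F$-measurable. Write $A_N$, $u_i$ and $\dot p_i$ for the values at $\alpha_0$, and put
$$B=E\{\hat B(\alpha_0)\mid\mathcal F_0\},\qquad \Gamma=E\{\hat\Gamma(Q,\alpha_0,\beta)\mid\mathcal F_0\}.$$
In Steps 2 and 3 we condition on $\mathcal F$ and assume $\chi=1$. Only subjects with $x_i\in\mathcal K$ contribute to $U$. For them, (T1) and (T2) give $|u_i|+|h_i|\lesssim1$. In particular, $|U|\lesssim N$.

We have $G-NA_N=\sum_i(R_i-p_i)w_ix_ix_i^T$. By (T4), the terms outside $\mathcal I_4$ have total norm at most $KM$. By (T1) and Hoeffding's inequality, each entry of the remaining sum exceeds $N^{1/2}K^2$ in absolute value with probability at most $2\exp(-2K^3)$. Since $A_N\succeq I/K$, outside an event of probability $\eta_N$ we have
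$$NG^{-1}A_N=I+O(N^{-1/2}),\qquad h_i=G^{-1}A_Nu_i+O(N^{-2}) \tag{S5}$$
for all $i\in\mathcal I_4$ with $x_i\in\mathcal K$.

Define
$$S=\sum_{i\in\mathcal I_4}(R_i-p_i)u_ig_i,\qquad \hat S=\sum_{i\in\mathcal I_4}\{R_i-p(x_i,\hat\alpha)\}u_ig_i.$$
When (S5) holds, $NU=\hat S+O(1+N^{-1/2}|\hat S|)$. Otherwise $|NU-\hat S|\lesssim N^2$. Taylor's theorem gives
$$\hat S=S-\Big(\sum_{i\in\mathcal I_4}u_ig_i\dot p_i^T\Big)(\hat\alpha-\alpha_0)+O(N|\hat\alpha-\alpha_0|^2).$$
The matrix in parentheses is independent of $\hat\alpha$. It has mean $NB+O(M)$, and its entries have variance $O(N)$. Using $s\le K$, we obtain $E_{\mathcal F}|\hat S|^2\lesssim N$ and
$$NU=S-NB(\hat\alpha-\alpha_0)+r,\qquad E_{\mathcal F}|r|^2\lesssim1. \tag{S6}$$
In particular, $E_{\mathcal F}|U|^2\lesssim N^{-1}$. The inequality $\|a+b\|_Q^2\le\frac32\|a\|_Q^2+3|b|^2$ now gives
$$NE_{\mathcal F}\|U\|_Q^2\le\frac3{2N}\sum_{i\in\mathcal I_4}p_iq_i\|u_i\|_Q^2E_{\mathcal F}(g_i^2)+3s^2\|B\|^2+O(N^{-1/2}). \tag{S7}$$

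**Step 3: the conditional change in risk.** Put
$$\mathcal E=E_{\mathcal F}\big(\|\tilde\beta-U-\beta\|_Q^2-\|\tilde\beta-\beta\|_Q^2\big).$$
We have $\tilde\beta-\beta=G^{-1}\xi+\sum_{i\in\mathcal I_4}R_ih_i\epsilon_i$, where $\xi=\sum_{i\notin\mathcal I_4}R_iw_ix_i\epsilon_i$. By (T4), $|\xi|\le KM(1+|\beta|)$.

Condition further on all source indicators. For $i,j\in\mathcal I_4$, the mean of $\epsilon_ig_j$ is then $\lambda_i\gamma_i$ if $i=j$, and zero otherwise. Hence
$$\mathcal E=E_{\mathcal F}\|U\|_Q^2-2E_{\mathcal F}\langle G^{-1}\xi,U\rangle_Q-2\sum_{i\in\mathcal I_4}\lambda_i\gamma_iE_{\mathcal F}\big[R_i\{1-p(x_i,\hat\alpha)\}\|h_i\|_Q^2\big]. \tag{S8}$$
The last sum is nonnegative, so in all cases
$$\mathcal E\lesssim N^2(1+|\beta|). \tag{S9}$$

For a sharper bound, note that (S5) and (S6) make the middle term of (S8) of order $O\{MN^{-3/2}(1+|\beta|)\}$. In the last sum, (2) allows us to replace $\gamma_i$ by its lower bound
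$$\bar\gamma_i=E_{\mathcal F}\big[(\bar Y_i-\beta^Tx_i)\{\theta_\beta(x_i)-Z_i\}\big],$$
and $|\lambda_i\bar\gamma_i|\lesssim1+|\beta|$. For $x_i\in\mathcal K$, (S5) and $s\le K$ give
$$N^2E_{\mathcal F}\big[R_i\{1-p(x_i,\hat\alpha)\}\|h_i\|_Q^2\big]=p_iq_i\|u_i\|_Q^2+O(N^{-1/2}).$$
Since $\mathcal I_4$ omits only $3M$ subjects, we also have
$$\Gamma=N^{-1}\sum_{i\in\mathcal I_4}p_iq_i\|u_i\|_Q^2\{2\lambda_i\bar\gamma_i-\tfrac32E_{\mathcal F}(g_i^2)\}+O\{(1+|\beta|)M/N\}.$$
Substituting these relations and (S7) into (S8) yields
$$N\mathcal E\le-\Gamma+3s^2\|B\|^2+O\{N^{-1/4}(1+|\beta|)\}. \tag{S10}$$

**Step 4: conclusion.** Condition on $\mathcal F_0$ and assume $W$. The potential summands of $\hat\Gamma(Q,\alpha_0,\beta)/(1+|\beta|)$, indexed by $i>2M$, are independent and of size $O(1)$. The same is true of those of $\hat B(\alpha_0)$.

Apply Hoeffding's inequality first to their full average. Then apply it to the subsample $\mathcal I_3$, using the fact that the same bound holds for sampling without replacement (Hoeffding, 1963). Since $MN^{-1/5}\ge N^{1/20}$, we obtain
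$$|\hat\Gamma(Q,\alpha_0,\beta)-\Gamma|\le N^{-1/10}(1+|\beta|),\qquad \|\hat B(\alpha_0)-B\|\le N^{-1/10}, \tag{S11}$$
except with conditional probability $\eta_N$.

If $\chi=1$ and (S11) holds, then (T5) and (S10) give
$$N\mathcal E\le(1+|\beta|)\{-K^{-1}+O(N^{-1/10})\}\le0.$$
The event that $\chi=1$ and (S11) fails has probability at most $\eta_N\mathrm{pr}(W)$. By (S9) and then (S4),
$$\mathcal R_Q(\tilde\beta-\chi U)-\mathcal R_Q(\tilde\beta)\le\eta_N(1+|\beta|)\,\mathrm{pr}(W)\le\frac\Delta{2N}.$$
Convexity of the loss, (4) and Proposition 1 now give
$$\mathcal R_Q(\hat\beta_2)-\mathcal R_Q(\tilde\beta)\le\frac\Delta{2N}-\frac\Delta N=-\frac\Delta{2N}.$$

Finally, $\chi h_ig_i$ does not involve $R_i$ for $i\in\mathcal I_4$. If $p$ is known, this gives $E(\chi U)=0$, and hence $E\hat\beta_2=E\tilde\beta$. ∎

### S.3 Proof of Theorem 2(ii)

Order symbols now have their usual meaning. Let $E'$ denote expectation over a new subject, with all fitted quantities held fixed.

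**Step 1: consistency of $g$.** Stone (1977) gives nearest-neighbor regression estimators that are consistent in $L^j$, $j\ge1$, for every distribution with Euclidean covariates and a response having a finite $j$th absolute moment. Applied to $|X|Y$ in the target population, this gives $E'\{p|X|^2(\hat m-m)^2\}=o_p(1)$. Enforcing the correct sign only reduces the error.

Also $\beta^0-\beta=O_p(M^{-1/2})$, $\mathrm{pr}(X\notin\mathcal K)\to0$, and
$$|g-g_0|\le|\hat m-m|+|X||\beta^0-\beta|+|g_0|\,1(|g_0|>K\text{ or }X\notin\mathcal K).$$
Therefore
$$E'\{p|X|^2(g-g_0)^2\}=o_p(1). \tag{S12}$$
On $\{0<F<1\}$, it follows that $\lambda$ converges in probability to $\lambda_0=m(X,0)-m(X,1)>0$. On that set $E(g_0^2\mid X)=\lambda_0^2F(1-F)$.

**Step 2: $\mathrm{pr}(\chi=1)\to1$.** Checks (T1), (T3), (T4) and the first part of (T2) hold with probability tending to one. This follows from the law of large numbers, Markov's inequality and (C1)–(C3).

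Divide the second sum in (T2) by $M$. Its summands are continuous in $(a,b)$ and have the integrable envelope $2|X|^4$. The restriction to $\mathcal K$ is asymptotically negligible. The average thus converges uniformly to a function that is at least
$$E[qF(1-F)\{\delta+(a^TX)^2\}(b^TX)^2].$$
By (C2) and compactness, this is bounded away from zero.

For (T5), regard $A_N(\alpha)^{-1}$ as a free matrix of norm at most $K$. The summands of $\hat\Gamma/(1+|b|)$ and $\hat B$ are built from half-space indicators and from Lipschitz functions of bounded finite-dimensional parameters. These parameters are the free matrix, $Q$, $\alpha$ and $(1,b)/(1+|b|)$. The envelopes and Lipschitz constants are powers of $K$, so the uniform covering numbers at radius $t$ are at most $(K^C/t)^C$. Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the expected uniform deviation of an average by $M^{-1/2}$ times the envelope and the uniform entropy integral, up to a constant. Both averages are therefore uniformly within $O_p(K^CM^{-1/2})=o_p(1)$ of their $E'$-means.

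With probability tending to one, the eigenvalues of all $A_N(\alpha)$ lie in a fixed compact subset of $(0,\infty)$. Since $E(g_0\mid X)=0$, the norm of the $E'$-mean of $\hat B(\alpha)$ is at most a constant times
$$[E'\{p|X|^2(g-g_0)^2\}]^{1/2}\{E(L^2/p)\}^{1/2}.$$
Hence $\sup_\alpha\|\hat B(\alpha)\|=o_p(1)$.

Put $\kappa(x)=p(x)\{1-p(x,\alpha)\}w(x)^2\|A_N(\alpha)^{-1}x\|_Q^2$. By (S3), there are positive constants $C_1,C_2$ such that, for each $(Q,\alpha)$ and some unit vector $a$,
$$C_1\tau w^2\{\delta+(a^Tx)^2\}\le\kappa\le C_2p|x|^2.$$
Decompose
$$\bar Y-b^TX=\epsilon+\{\bar Y-Y+(\beta-\beta^0)^TX\}+(\beta^0-b)^TX.$$
We treat the contributions of the three terms to the $E'$-mean of $\hat\Gamma$ in turn.

- The first term, together with $-\frac32g^2$, contributes $E'\{\kappa(2gg_0-\frac32g^2)\}$ by (2). By (S12), this is $\frac12E'(\kappa g_0^2)+o_p(1)$.
- The second contributes $O_p(K^{-1}+KM^{-1/2})$, because $\lambda\le2K$ and $|Y-\bar Y|\le Y^2/K^2$.
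- By the definition of $\theta_b$, the third contributes $2E'\{\kappa\lambda|(b-\beta^0)^TX|\,|\theta_b-Z|\}$. This is at least $2E'\{\kappa\lambda F(1-F)|(b-\beta^0)^TX|\}$.

All remainders are uniform in $(Q,\alpha,b)$. By Step 1, (C2), dominated convergence and compactness, the two quantities
$$\inf_{|a|=1}E'[\tau w^2\{\delta+(a^TX)^2\}g_0^2],$$
$$\inf_{|a|=|e|=1}E'[\tau w^2\min(\lambda,1)F(1-F)\{\delta+(a^TX)^2\}|e^TX|]$$
converge in probability to positive constants. Thus, for some $C_3>0$, we have $\hat\Gamma\ge C_3(1+|b|)$ for all $(Q,\alpha,b)$ with probability tending to one. Since $s=O_p(1)$, (T5) follows.

**Step 3: the limit.** By (S11) and Step 2, $B=o_p(1)$. Equation (S6) then gives $N^{1/2}\chi U=N^{-1/2}S+o_p(1)$. By (S12), (C3) and a conditional variance calculation,
$$N^{-1/2}S=N^{-1/2}\sum_iA^{-1}(R_i-p_i)w_{0i}X_ig_{0i}+o_p(1).$$
In the same way,
$$N^{1/2}(\tilde\beta-\beta)=N^{-1/2}\sum_iA^{-1}R_iw_{0i}X_i\epsilon_i+o_p(1).$$

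Since $\max_i|X_i|^2=o_p(N)$, we have $\max_i\|G^{(i)}/N-A\|=o_p(1)$. Hence $\max_i|\tilde\beta^{(i)}|$, $\sum_i|h_iD_i|$ and $|\hat\beta_1|$ are all $O_p(1)$. Therefore $\hat\beta_2=\tilde\beta-\chi U+O_p(N^{-1})$, which gives the expansion.

The conditional variance of $R\epsilon-(R-p)g_0$ given $X$ is $p\sigma^2$, so the central limit theorem gives variance $V(w_0)$. The improvement over WLS is $A^{-1}E(pqw_0^2g_0^2XX^T)A^{-1}$, which is positive definite by (C2). ∎

### S.4 Proof of Corollary 3

(i) The working score of WMZ is $w^*X\{R\epsilon-(R-p)g^*\}$. Estimating $\alpha$ adds a function of $(R,X)$ to its influence function, and their second estimator is a matrix-weighted average with WLS. Both influence functions therefore have the form
$$\psi=a(X)R\epsilon-(R-p)\ell(X,Z)+\phi(R,X),\qquad E\{p\,a(X)X^T\}=I.$$
For their Theorem 4, $a(X)=\{E(pw^*XX^T)\}^{-1}w^*X$.

Given $X$, the variable $R\epsilon-(R-p)g_0$ is uncorrelated with every function of $(R,X)$ and with every $(R-p)\ell(X,Z)$. Thus, with $\psi_a=a(X)\{R\epsilon-(R-p)g_0\}$,
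$$\mathrm{var}(\psi)=E(p\sigma^2aa^T)+\mathrm{var}(\psi-\psi_a). \tag{S13}$$
For their Theorem 4, the first term is $V(w^*)$. In general it is at least $V_{\rm eff}$, by the matrix Cauchy–Schwarz inequality. For known $p$, the estimator in their Theorem 4 has $\psi-\psi_a=a(X)(R-p)(g_0-g^*)$, which vanishes only if $g^*=g_0$.

(ii) We follow Robinson (1987) in estimating weights by nearest neighbors. Write
$$\sigma^2(x)=E(Y^2\mid x)-(\beta^Tx)^2-q(x)\frac{\{F(x)\beta^Tx-E(YZ\mid x)\}^2}{F(x)\{1-F(x)\}}.$$
On the reserved subjects, estimate $\beta$ by least squares. Estimate $p$, $F$, $E(Y^2\mid x)$ and $E(YZ\mid x)$ by Stone's rule, using target subjects for the last two. Set undefined ratios to zero. The resulting $\hat\sigma^2(X)$ converges to $\sigma^2(X)$ in probability. Hence $w=1/\max(\hat\sigma^2,\sigma_0^2)$ satisfies (C3) with $w_0=1/\sigma^2$. Apply Theorem 2 to the remaining $N-o(N)$ subjects, conditioning on the reserved ones for part (i). ∎

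### S.5 Proof of Theorem 4

The proof combines Hájek's (1968) projection with the principle that unbiasedness over many distributions forces linearity (see Portnoy, 2022). Fix the covariates. Write $T=T_N$, $\mu_i=\beta^Tx_i$ and $\rho=\mathrm{pr}(G\text{ is invertible})$. Then $ET=\rho\beta$ throughout the conditional model.

Let $t_i(y)$ be the mean of $T-\rho\beta$ when $Y_i$ is held at $y$ and the other variables keep their true distributions. It integrates to zero under every one-point or two-point distribution with mean $\mu_i$. Hence $t_i(y)=p_ic_i(y-\mu_i)$ for some vector $c_i$.

Now mix the distribution of each $Y_i$ with a point mass at $\mu_i+b^Tx_i$, giving the point mass weight $t$. The regression coefficient becomes $\beta+tb$, and $ET$ is a polynomial in $t$. Differentiating at zero, for every $b$, gives
$$\sum_ip_ic_ix_i^T=\rho I. \tag{S14}$$

When $R_i=0$, the estimator sees $Y_i$ only through $Z_i$. Hence
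$$\phi_i:=E(T\mid R_i,Y_i)-\rho\beta=c_iR_i\epsilon_i-(R_i-p_i)\ell_i(Z_i)$$
for some function $\ell_i$. Neither $c_i$ nor $\ell_i$ depends on the distribution of $\epsilon_i$. Projection onto the independent subjects, followed by the orthogonality used in (S13), gives
$$\mathcal R_Q(T)\ge\sum_iE\|\phi_i\|_Q^2\ge\sum_ip_i\sigma_i^2\|c_i\|_Q^2. \tag{S15}$$

Next replace only $\epsilon_i$ by a variable uniform on $\{-t,t\}$, and let $t\to\infty$. Then
$$\mathcal R_Q(T)\ge E\|\phi_i\|_Q^2=p_i\|c_i\|_Q^2t^2+O(t),$$
$$\mathcal R_Q(\tilde\beta)=E(R_iw_i^2\|G^-x_i\|_Q^2)\,t^2+O(1).$$
The risk inequality forces $p_i\|c_i\|_Q^2\le E(R_iw_i^2\|G^-x_i\|_Q^2)$. Dividing by $w_i$ and summing gives
$$\sum_ip_i\|c_i\|_Q^2/w_i\le\mathrm{tr}\{QE(G^-)\}.$$

Put $\bar G=EG$ and $\bar c_i=\rho\bar G^{-1}w_ix_i$. By (S14),
$$\sum_i\frac{p_i}{w_i}\|c_i-\bar c_i\|_Q^2\le\mathrm{tr}\big[Q\{E(G^-)-\rho^2\bar G^{-1}\}\big].$$
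The right side is $o_p(N^{-1})$, by (5), $\rho\to1$ and $\bar G/N\to A$. For fixed $t>0$, (S15) and the triangle inequality now give
$$\{N\mathcal R_Q(T)\}^{1/2}\ge\Big\{N\sum_ip_i\min(\sigma_i^2,t/w_i)\|\bar c_i\|_Q^2\Big\}^{1/2}-o_p(1).$$
The expression in braces on the right converges to $E\{pw^2\min(\sigma^2,t/w)\|A^{-1}X\|_Q^2\}$. This increases to $\mathrm{tr}\{QV(w)\}$ as $t\to\infty$. ∎

### S.6 Verification of the examples

For logistic $p$, let $\hat\alpha$ maximize the likelihood over $\mathcal A$. The negative Hessian is at least $\sum_{\mathcal I_4}\tau_ix_ix_i^T$. Hence $|\hat\alpha-\alpha|$ is at most the norm of the score at $\alpha$ divided by the smallest eigenvalue of this matrix. The norm of the score has fourth moment at most $3(\sum_i|x_i|^2)^2$, uniformly in $\alpha$. Thus $s=O_p(1)$ when $E(XX^T)$ is finite and invertible. A constant $p$ is the intercept-only case.

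For (5), suppose that $X$, $w$ and $1/w$ are bounded. Hoeffding's inequality makes fixed deviations of $G/N$ from $\bar G/N$ exponentially unlikely. It then suffices that, with probability tending to one, $\|G^-\|$ is bounded by a power of $N$ for all values of the source indicators. This is immediate if $X$ has finite support. It also holds if the nonconstant covariates have a bounded density. In that case a union bound shows that, for large $C$, every $d$ of the $X_i$ have determinant at least $N^{-C}$ in absolute value, with probability tending to one.

## References

Angelopoulos, A. N., Duchi, J. C. and Zrnic, T. (2023). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* **27**, 1115–1122.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Annals of Statistics* **18**, 471–493.

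Chen, A., Owen, A. B. and Shi, M. (2015). Data enriched linear regression. *Electronic Journal of Statistics* **9**, 1078–1112.

Chen, J. and Breslow, N. E. (2004). Semiparametric efficient estimation for the auxiliary outcome problem with the conditional mean model. *Canadian Journal of Statistics* **32**, 359–372.

Chen, K., Yan, Z. and Zhang, Y. (2026). The roles of pre- and post-outcome surrogates in semi-supervised linear regression. arXiv:2611.36317.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics* **39**, 325–346.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Annals of Statistics* **6**, 473–484.

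Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* **110**, 1041–1054.

Mani, P., Xu, P., Lipton, Z. and Oberst, M. (2025). No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.

Miratrix, L. W., Sekhon, J. S. and Yu, B. (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. *Journal of the Royal Statistical Society, Series B* **75**, 369–396.

Portnoy, S. (2022). Linearity of unbiased linear model estimators. *The American Statistician* **76**, 372–375.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* **89**, 846–866.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* **55**, 875–891.

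Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* **5**, 595–620.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L., Ma, Y. and Zhao, J. (2025). Borrowing information from an unidentifiable model: Guaranteed efficiency gain with a dichotomized outcome in the external data. arXiv:2501.06360.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. *Evaluation Review* **42**, 458–488.

Xu, Z., Shojaie, A. and Witten, D. (2026). Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554.
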